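# Exact Convergence Thresholds of Two Hybrid Conjugate Gradient Methods for Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Peng proved that two hybrid conjugate gradient methods for vector optimization converge globally if the ordering cone is finitely generated, the Jacobian is Lipschitz continuous, the level set is bounded and a parameter $t_1$ is small. We study these methods for continuously differentiable objectives, general ordering cones and all positive parameters, with strong Wolfe steps and a restart only when descent fails. If the level set is bounded, they converge for all parameters, and every accumulation point lies on a segment joining two critical accumulation points. If only one scalarization is assumed bounded below, we find explicit numbers $T_0\le T_1$ such that convergence is guaranteed exactly when $t_1<T_0$ and, for uniformly continuous Jacobians, exactly when $t_1\le T_1$. For $\nu$-Hölder Jacobians and possibly unbounded level sets, the worst-case number of iterations over all strong Wolfe steps is $\Theta(\varepsilon^{-1-1/\nu})$ for $t_1<T_1$ and $\exp\Theta(\varepsilon^{-1-1/\nu})$ for $t_1=T_1$.

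**Key words:** Vector optimization; Hybrid conjugate gradient; Non-Lipschitz Jacobian; Global convergence; Iteration complexity

## 0 Introduction

Conjugate gradient (CG) methods minimize a smooth function by adding a multiple $\beta_k$ of the previous search direction to the negative gradient. The classical choices of $\beta_k$ are the Fletcher-Reeves (FR) [1], Polak-Ribière-Polyak (PRP) [2], Hestenes-Stiefel (HS) [3], conjugate descent (CD) [4] and Dai-Yuan (DY) [5] parameters. The PRP and HS parameters become small after a short step. Gilbert and Nocedal [6] formalized this as Property (\*) and proved convergence of the nonnegative versions under sufficient descent, which Dai et al. [7] weakened to descent for strong Wolfe steps. Hybrids of FR with PRP, and of DY with HS, go back to [8] and [9]. These analyses assume a Lipschitz gradient. A modified scalar method that does not need one is given in [11].

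In vector optimization one minimizes $F:\mathbb R^n\to\mathbb R^m$ with respect to a cone $K$. With the steepest descent direction $v(x)$ of [12], the iteration is

$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^1=v(x^1),\qquad d^k=v(x^k)+\beta_kd^{k-1}\quad(k\ge2).\tag{0.1}$$

A run is called *globally convergent* if it stops at a critical point or satisfies

$$\liminf_{k\to\infty}\|v(x^k)\|=0.\tag{0.2}$$

Lucambio Pérez and Prudente [13] introduced these methods and extended the theory of Property (\*), assuming a Lipschitz Jacobian and a bounded level set. Their recent paper [14] proves (0.2) without bounded level sets for the full FR and DY parameters and for hybrids dominated by them, under suitable Wolfe-type conditions. It assumes that the Jacobian is Lipschitz on the convex hull of the level set and that $K$-nonincreasing sequences of objective values are bounded below. An $O(\varepsilon^{-2})$ bound for a different method, of Barzilai-Borwein type, appears in [15].

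Following Yahaya and Kumam [16], Luo and Peng [17] proposed two hybrids, Nhyb1 and Nhyb2, with parameters $t_1,t_2,u>0$. Their Theorems 3.1 and 3.2 state (0.2) for a finitely generated cone, a Lipschitz Jacobian, a bounded level set, and parameter ranges contained in $t_1<\min\{t_2,\sqrt6/3\}$.

We determine which assumptions are needed for which parameters. With $\sigma$ the strong Wolfe curvature constant, put

$$\begin{aligned}&T_0=t_2+\min\{1,t_2/\sigma\},\qquad T_1=t_2+1&&\text{for Nhyb1},\\&T_0=T_1=t_2+\frac1{1+\sigma}&&\text{for Nhyb2}.\end{aligned}\tag{0.3}$$

To define the methods for all parameters, we restart when a direction is not a descent direction. This never happens for $t_1<T_0$. Theorems 3.1, 3.2 and 4.1 give the following classification.

| Class of $C^1$ problems | All runs on all problems of the class converge globally |
|---|---|
| Bounded level set | for all $t_1,t_2,u>0$ |
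| One scalarization bounded below and Jacobian uniformly continuous, on the level set | if and only if $t_1\le T_1$ |
| One scalarization bounded below on the level set | if and only if $t_1<T_0$ |

Since $T_0>t_2$, the finite generation, Lipschitz and bounded level set assumptions can all be deleted from the theorems of [17]. For bounded level sets we also strengthen the conclusion (0.2) to a statement about every accumulation point. It implies convergence of the whole sequence when $F$ is injective on its critical set. Theorems 3.3 and 4.2 give matching complexity bounds for Hölder Jacobians and $t_1\le T_1$. For the classical FR-PRP and DY-HS hybrids with sufficient descent, Corollary 3.1 weakens the assumptions of [14] to uniform continuity and a lower bound on one scalarization.

The main tool is Lemma 3.1. It shows that, as long as $\|v(x^k)\|$ stays away from zero, the Zoutendijk condition holds with first powers in place of squares.

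Section 1 fixes notation, and Section 2 presents the algorithms and estimates for their directions. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 concludes.

## 1 Preliminaries

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and write $y\preceq_Kz$ if $z-y\in K$. We consider

$$\min\nolimits_KF(x),\qquad x\in\mathbb R^n,$$

where $F$ is continuously differentiable with Jacobian $JF$. Let $C$ be a compact set of unit vectors such that $\operatorname{cone}(\operatorname{conv}C)$ is the dual cone $K^*$. Define

$$\psi(x,d)=\max_{w\in C}\langle JF(x)d,w\rangle,\qquad v(x)=\arg\min_d\Big\{\psi(x,d)+\tfrac12\|d\|^2\Big\}.$$

A vector $d$ is a *$K$-descent direction* at $x$ if $\psi(x,d)<0$. The point $x$ is *$K$-critical* if no such vector exists.

**Lemma 1.1.** ([12]; see also [14, Section 2.1].)

(i) $\psi(x,\cdot)$ is sublinear, and $|\psi(x,d)-\psi(x',d)|\le\|JF(x)-JF(x')\|\,\|d\|$.

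(ii) $\psi(x,v(x))=-\|v(x)\|^2$.

(iii) The map $v$ is continuous and vanishes exactly at the $K$-critical points.

Fix $0<\rho<\sigma<1$ and $e\in\operatorname{int}K$ with $\langle w,e\rangle\le1$ for all $w\in C$.

**Definition 1.1.** [13] A step $\alpha>0$ along a $K$-descent direction $d$ satisfies the *strong Wolfe conditions* if

$$F(x+\alpha d)\preceq_KF(x)+\rho\alpha\psi(x,d)e,\qquad|\psi(x+\alpha d,d)|\le\sigma|\psi(x,d)|.\tag{1.1}$$

The *standard Wolfe conditions* replace the second inequality by $\psi(x+\alpha d,d)\ge\sigma\psi(x,d)$.

## 2 Two hybrid conjugate gradient algorithms with unrestricted parameters

We write $v^k=v(x^k)$, $s^k=x^{k+1}-x^k$ and

$$a_k=-\psi(x^k,d^k),\quad b_k=\psi(x^{k+1},d^k),\quad h_k=\frac{a_k}{\|d^k\|},\quad y_k=\|JF(x^{k+1})-JF(x^k)\|,$$

with $h_0=0$. By Lemma 1.1(ii), the parameters of [17] are

$$\beta^{MVFR}_{k+1}=\frac{t_1\|v^{k+1}\|^2}{\|v^k\|^2+t_2|a_k+b_k|},\qquad\beta^{MVCD}_{k+1}=\frac{t_1\|v^{k+1}\|^2}{a_k+t_2|a_k+b_k|},\tag{2.1}$$

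$$\beta^{MVPRP}_{k+1}=\frac{\psi(x^k,v^{k+1})-\psi(x^{k+1},v^{k+1})}{\|v^k\|^2+u|a_k+b_k|}.\tag{2.2}$$

**Algorithm 2.1. [Nhyb1 and Nhyb2]**

Step 1. Choose $x^1\in\mathbb R^n$ and any $t_1,t_2,u>0$. Set $k=1$.

Step 2. If $v^k=0$, stop.

Step 3. Compute $d^k$ from (0.1) with

$$\beta_k=\begin{cases}\max\{0,\min\{\beta_k^{MVFR},\beta_k^{MVPRP}\}\}&\text{for Nhyb1},\\\max\{0,\min\{\beta_k^{MVCD},\beta_k^{MVPRP}\}\}&\text{for Nhyb2}.\end{cases}$$

If $\psi(x^k,d^k)\ge0$, reset $\beta_k=0$ and $d^k=v^k$.

Step 4. Take any $\alpha_k$ satisfying (1.1), set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$, and return to Step 2.

Thus $a_k>0$ and $|b_k|\le\sigma a_k$. Lemma 1.1 gives

$$a_{k+1}\ge\|v^{k+1}\|^2-\beta_{k+1}b_k,\tag{2.3}$$

$$(1-\sigma)a_k\le a_k+b_k\le y_k\|d^k\|,\qquad\text{so that}\quad(1-\sigma)h_k\le y_k.\tag{2.4}$$

The numerator in (2.2) is at most $y_k\|v^{k+1}\|$. Hence

$$\beta_{k+1}(a_k+b_k)\le y_k\|v^{k+1}\|/u.\tag{2.5}$$

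**Lemma 2.1.** *Let $c=1-\frac{t_1\sigma}{t_2(1+\sigma)}$ for Nhyb1 and $c=1-\frac{t_1\sigma}{1+t_2(1+\sigma)}$ for Nhyb2. If $c>0$, then no reset occurs and $a_k\ge c\|v^k\|^2$ for all $k$. Moreover, $c>0$ if $t_1<T_0$, and $c\ge1/(1+\sigma)$ for Nhyb2 if $t_1\le T_1$.*

*Proof.* We have $a_1=\|v^1\|^2$. Write $b_k=la_k$ with $|l|\le\sigma$. If $l>0$, then (2.1) bounds $\beta_{k+1}b_k/\|v^{k+1}\|^2$ by $\frac{t_1l}{t_2(1+l)}$ for Nhyb1 and by $\frac{t_1l}{1+t_2(1+l)}$ for Nhyb2. Both expressions increase with $l$. So $\beta_{k+1}b_k\le(1-c)\|v^{k+1}\|^2$, which is trivially true for $l\le0$ as well. Now apply (2.3), which also holds for the direction computed before any reset. The last assertions follow from (0.3). $\square$

When sufficient descent is unavailable, we combine two consecutive iterations, as in [7].

**Lemma 2.2.** *For all $k$,*

$$\min\{\|v^k\|^2/\|d^k\|,\ \|v^k\|\}\le h_k+2h_{k-1}.$$

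*Proof.* The case $k=1$ is clear. For $k\ge2$, (2.3) and $b_{k-1}\le a_{k-1}$ give

$$\|v^k\|^2\le a_k+\beta_ka_{k-1}=h_k\|d^k\|+h_{k-1}\|d^k-v^k\|\le(h_k+2h_{k-1})\max\{\|d^k\|,\|v^k\|\}.\quad\square$$

The next lemma turns the mechanism behind Property (\*) of [6] into a doubling property of the slopes $h_k$.

**Lemma 2.3.** *Let $\gamma=\frac{u(1-\sigma)}{4(1+u)}$. If $v^{k+1}\ne0$ and $y_k\le\gamma\|v^{k+1}\|$, then $h_{k+1}\ge2h_k$.*

*Proof.* By (2.3) and (2.5), $a_{k+1}\ge(1-\gamma/u)\|v^{k+1}\|^2\ge\frac12\|v^{k+1}\|^2$. By (2.4) and (2.5),

$$h_k\|d^{k+1}\|\le h_k\|v^{k+1}\|+\beta_{k+1}a_k\le\frac{1+1/u}{1-\sigma}\,y_k\|v^{k+1}\|\le\tfrac14\|v^{k+1}\|^2.$$

Hence $a_{k+1}\ge2h_k\|d^{k+1}\|$. $\square$

We next bound the growth of the directions by rescaling them with suitable weights, a device used in [5, 10] and [14, Theorem 4.3]. At $t_1=t_2+1$, the MVFR parameter is the vector form of a scalar parameter of Dai and Yuan (see [10]), whose denominator is a convex combination of the FR and DY denominators.

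Let $P_k=\|v^k\|^2$ for Nhyb1 and $P_k=a_k$ for Nhyb2, and set

$$W_k=P_k+t_2a_k,\qquad g=1-t_1/T_1.$$

**Lemma 2.4.** *If $t_1\le T_1$ and $\|v^j\|\ge\varepsilon>0$ for all $j\le k$, then*

$$\frac{W_k}{\|d^k\|}\ge\frac{(1-\sigma)\varepsilon}{6}\Big(\frac1k+g\Big).\tag{2.6}$$

*Proof.* We have $P_j\ge(T_1-t_2)\|v^j\|^2\ge\frac12\|v^j\|^2$. This is immediate for Nhyb1 and follows from Lemma 2.1 for Nhyb2. By (2.1),

$$\beta_{j+1}(W_j+t_2b_j)\le t_1\|v^{j+1}\|^2.$$

Combining this with (2.3), and separately with $t_2b_j\ge-\sigma W_j$, gives

$$\beta_{j+1}W_j\le(t_1-t_2)\|v^{j+1}\|^2+t_2a_{j+1},\qquad(1-\sigma)\beta_{j+1}W_j\le t_1\|v^{j+1}\|^2.$$

Since $T_1-t_1\ge gt_1$, it follows that

$$W_{j+1}-\beta_{j+1}W_j\ge(T_1-t_1)\|v^{j+1}\|^2\ge(1-\sigma)g\,\beta_{j+1}W_j.$$

Hence $z_j=\|d^j\|/W_j$ satisfies

$$z_1\le\frac2\varepsilon,\qquad z_{j+1}\le\frac2\varepsilon+\frac{z_j}{1+(1-\sigma)g}\quad(j<k).$$

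Thus $z_k\le2k/\varepsilon$, and $z_k\le4/((1-\sigma)g\varepsilon)$ if $g>0$. Now (2.6) follows from $\max\{1/k,g/2\}\ge(1/k+g)/3$. $\square$

## 3 Convergence analysis

All iterates belong to the closed set $\mathcal L=\{x:F(x)\preceq_KF(x^1)\}$. Each result states which of the following assumptions it uses.

**(A1)** For some $\bar w\in K^*\setminus\{0\}$, the function $f=\langle\bar w,F\rangle/\langle\bar w,e\rangle$ is bounded below on $\mathcal L$.

**(A2)** $JF$ is uniformly continuous on $\mathcal L$.

**(A3)** $\mathcal L$ is bounded.

By compactness, (A3) implies (A1) and (A2). Put $f_k=f(x^k)$ and $\Delta=f_1-\inf_{\mathcal L}f$. By (1.1),

$$f_k-f_{k+1}\ge\rho h_k\|s^k\|.\tag{3.1}$$

**Remark 3.1.** Under (A1), Step 4 can always be carried out, by the argument of [14, Proposition 2.3]. As long as $\psi(x^k+\alpha d^k,d^k)$ stays below $-\sigma a_k$, integration gives the first inequality in (1.1). By (A1) this cannot continue for all $\alpha>0$. The first $\alpha$ at which the value $-\sigma a_k$ is reached satisfies (1.1).

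Under (A2), for each $\varepsilon>0$ we choose $\delta=\delta(\varepsilon)>0$ such that

$$x,x'\in\mathcal L,\ \|x-x'\|<\delta\quad\Longrightarrow\quad\|JF(x)-JF(x')\|\le\gamma\varepsilon.\tag{3.2}$$

**Lemma 3.1.** *Assume (A1) and (A2), and let $\varepsilon>0$.*

*(i) For all $k$, $h_k\le\max\{\varepsilon/4,\ (f_k-f_{k+1})/(\rho\delta)\}$. In an infinite run, $h_k\to0$.*

*(ii) If $p\le q$ and $\|v^k\|\ge\varepsilon$ for $p<k\le q$, then*

$$\sum_{k=p}^qh_k\le2h_q+\frac{2(f_p-f_q)}{\rho\delta}\le\frac\varepsilon2+\frac{2\Delta}{\rho\delta}.\tag{3.3}$$

*Proof.* (i) If $\|s^k\|<\delta$, then (2.4) gives $h_k\le\gamma\varepsilon/(1-\sigma)\le\varepsilon/4$. Otherwise (3.1) gives $h_k\le(f_k-f_{k+1})/(\rho\delta)$. Since $f_k-f_{k+1}\to0$ and $\varepsilon$ is arbitrary, $h_k\to0$.

(ii) Let $p\le k<q$. Use Lemma 2.3 if $\|s^k\|<\delta$, and (3.1) otherwise. In both cases,

$$2h_k\le h_{k+1}+\frac{2(f_k-f_{k+1})}{\rho\delta}.$$

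Summation gives $\sum_{k=p}^{q-1}h_k\le h_q-h_p+2(f_p-f_q)/(\rho\delta)$, which implies the first inequality. The second follows from (i) with $k=q$. $\square$

We begin with bounded level sets. The use of slowly turning unit directions comes from [6]. Here (3.3) controls their total turning over blocks of any length.

**Theorem 3.1.** *Assume (A3), and let $t_1,t_2,u>0$ be arbitrary. Every infinite run of Nhyb1 or Nhyb2 has the following properties.*

*(i) $\liminf_{k\to\infty}\|v^k\|=0$.*

*(ii) Every accumulation point lies on a segment, possibly degenerate, whose endpoints are $K$-critical accumulation points.*

*(iii) If the $K$-critical points of $\mathcal L$ with any given value of $F$ form a convex set, then $\|v^k\|\to0$. If $F$ is injective on the $K$-critical points of $\mathcal L$, then $\{x^k\}$ converges to a $K$-critical point.*

*Proof.* Let $R=\operatorname{diam}\mathcal L$ and $\hat d^k=d^k/\|d^k\|$. Fix $\varepsilon>0$ and put

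$$\eta_p=2\sup_{j\ge p}h_j+\frac{2(f_p-\lim_jf_j)}{\rho\delta},\qquad\xi_p=\frac{6\eta_p}\varepsilon.$$

By Lemma 3.1(i), $\xi_p\to0$. Consider indices $p\le q$ such that $\xi_p\le1/2$ and $\|v^k\|\ge\varepsilon$ for $p<k\le q$.

By (3.3), $\sum_{k=p}^qh_k\le\eta_p\le\varepsilon/12$. For $p<k\le q$ we therefore have $h_k+2h_{k-1}<\varepsilon\le\|v^k\|$, and Lemma 2.2 yields

$$\|v^k\|/\|d^k\|\le(h_k+2h_{k-1})/\varepsilon<1.$$

In particular $\beta_k>0$. Apply the inequality $\big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\big\|\le\frac{2\|z-z'\|}{\|z\|}$ to $z=d^k$ and $z'=\beta_kd^{k-1}$. Summing, we get

$$\sum_{k=p+1}^q\|\hat d^k-\hat d^{k-1}\|\le\xi_p.$$

With $\Lambda_j=\sum_{k=p}^{j-1}\|s^k\|$, it follows that

$$\|x^j-x^p-\Lambda_j\hat d^p\|\le\xi_p\Lambda_j\qquad(p\le j\le q+1).$$

Taking $j=q+1$ gives $\Lambda_{q+1}\le2R$. Comparing $x^j$ with the point $x^p+(\Lambda_j/\Lambda_{q+1})(x^{q+1}-x^p)$ then gives

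$$\operatorname{dist}\big(x^j,[x^p,x^{q+1}]\big)\le4R\xi_p\qquad(p\le j\le q+1).\tag{3.4}$$

(i) Suppose that $I_\varepsilon=\{k:\|v^k\|<\varepsilon\}$ is finite. For a large fixed $p$, the index $q$ can be arbitrarily large, so $\sum_{k\ge p}\|s^k\|\le2R$. Thus $\|s^k\|<\delta$ for all large $k$. Lemma 2.3 then gives $h_{k+1}\ge2h_k>0$ for all large $k$, which contradicts $h_k\to0$. Hence $I_\varepsilon$ is infinite for every $\varepsilon>0$.

(ii) Let $\Omega$ be the compact set of accumulation points, and let $x^j\to\bar x$ along a subsequence. For each large $j$, take consecutive elements $p\le j<p'$ of $I_\varepsilon$ and apply (3.4) with $q=p'-1$. Here $p\to\infty$ as $j\to\infty$. Along a further subsequence, $x^p\to x'_\varepsilon$ and $x^{p'}\to x''_\varepsilon$. Both limits lie in $\Omega$ and satisfy $\|v\|\le\varepsilon$, and $\bar x\in[x'_\varepsilon,x''_\varepsilon]$. Let $\varepsilon\to0$, and use the compactness of $\Omega$ and the continuity of $v$.

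(iii) For each $w\in K^*$, the sequence $\langle w,F(x^k)\rangle$ is monotone. Since $K^*$ spans $\mathbb R^m$, the map $F$ is constant on $\Omega$. Under the first hypothesis, (ii) shows that every point of $\Omega$ is critical, so $\|v^k\|\to0$. Under the second, (ii) shows that $\Omega$ is a single critical point. $\square$

We now drop (A3).

**Theorem 3.2.** *Assume (A1). Every run of Nhyb1 or Nhyb2 is globally convergent in each of the following cases:*

*(i) $t_1<T_0$;*

*(ii) $t_1\le T_1$ and (A2) holds.*

*Proof.* Otherwise the run is infinite, and there is $\varepsilon>0$ with $\|v^k\|\ge\varepsilon$ for all $k$.

(i) Here $g>0$, and Lemma 2.1 gives $W_k\le(1/c+t_2)a_k$. By (2.6), there is $\mu>0$ with $h_k\ge\mu$ for all $k$. Then (3.1) gives $\sum_k\|s^k\|\le\Delta/(\rho\mu)$, so $\{x^k\}$ converges. Continuity of $JF$ at the limit gives $y_k\to0$. This contradicts (2.4).

(ii) For both methods,

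$$\min\{W_k/\|d^k\|,\ \varepsilon\}\le(1+t_2)h_k+2h_{k-1}.$$

For Nhyb1 this follows from Lemma 2.2, and for Nhyb2 from $W_k=(1+t_2)a_k$. The right side of (2.6) is less than $\varepsilon$, so

$$\frac{(1-\sigma)\varepsilon}6\Big(\frac1k+g\Big)\le(1+t_2)h_k+2h_{k-1}.\tag{3.5}$$

Hence $\sum_kh_k=\infty$, which contradicts (3.3). $\square$

**Theorem 3.3.** *Assume (A1), (A2) and $t_1\le T_1$. If $\|v^k\|\ge\varepsilon$ for $k=1,\dots,N$, then*

$$\log(N+1)+gN\le\frac{3(3+t_2)}{1-\sigma}\Big(1+\frac{4\Delta}{\rho\,\varepsilon\,\delta(\varepsilon)}\Big).\tag{3.6}$$

*If $\|JF(x)-JF(x')\|\le L\|x-x'\|^\nu$ on $\mathcal L$, where $0<\nu\le1$, one may take $\delta(\varepsilon)=(\gamma\varepsilon/L)^{1/\nu}$.*

*Proof.* The derivation of (3.5) at index $k$ uses $\|v^j\|\ge\varepsilon$ only for $j\le k$. Sum (3.5) over $k\le N$. The right side is at most $(3+t_2)\sum_{k\le N}h_k$. Now apply (3.3) and $\sum_{k\le N}1/k\ge\log(N+1)$. $\square$

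**Remark 3.2.** Lemmas 2.3 and 3.1 use only the standard Wolfe conditions. If $t_1<t_2$, Theorems 3.1 and 3.2(i) also hold for standard Wolfe steps. Indeed, let $c=1-t_1/t_2$. Then (2.1), (2.3) and (2.4) give

$$a_{k+1}\ge\beta_{k+1}a_k+c\|v^{k+1}\|^2\ge(1+c(1-\sigma))\beta_{k+1}a_k.$$

Thus $\|v^k\|^2/\|d^k\|\le h_k/c$, which replaces Lemma 2.2. Also

$$\frac1{h_{k+1}}\le\frac1{c\|v^{k+1}\|}+\frac1{(1+c(1-\sigma))h_k},$$

which supplies the bound $h_k\ge\mu$ in the proof of Theorem 3.2(i).

The same technique applies to the vector forms of the classical hybrids [8, 9]. Put

$$Q_{k+1}=\max\big\{0,\ \min\{\|v^{k+1}\|^2,\ \|v^{k+1}\|^2+\psi(x^k,v^{k+1})\}\big\}.$$

The FR-PRP hybrid is $\beta_{k+1}=Q_{k+1}/\|v^k\|^2$, and the DY-HS hybrid is $\beta_{k+1}=Q_{k+1}/(a_k+b_k)$.

**Corollary 3.1.** *Assume (A1) and (A2). Consider (0.1) with either classical hybrid and standard Wolfe steps. If $a_k\ge c\|v^k\|^2$ for some $c\in(0,1]$ and all $k$, the run is globally convergent. For DY-HS with strong Wolfe steps, this condition holds with $c=1/(1+\sigma)$.*

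*Proof.* Suppose that $\|v^k\|\ge\varepsilon>0$ for all $k$.

For DY-HS, (2.5) holds with $u=1$, so Lemmas 2.3 and 3.1 apply. From $\beta_{k+1}(a_k+b_k)\le\|v^{k+1}\|^2$ and (2.3) we get $a_{k+1}\ge\beta_{k+1}a_k$. Hence $1/h_{k+1}\le1/(c\varepsilon)+1/h_k$. So $h_k\ge c\varepsilon/k$, which contradicts (3.3). For strong Wolfe steps, $\beta_{k+1}b_k\le\frac\sigma{1+\sigma}\|v^{k+1}\|^2$, which gives the last assertion.

For FR-PRP, put $\tilde h_k=c\|v^k\|^2/\|d^k\|\le h_k$. Since $Q_{k+1}\le y_k\|v^{k+1}\|$, (2.4) gives

$$\tilde h_k\|d^{k+1}\|\le(\tilde h_k+cy_k)\|v^{k+1}\|\le\frac{2y_k\|v^{k+1}\|}{1-\sigma}.$$

So Lemma 2.3, and with it Lemma 3.1, holds for $\tilde h_k$ with $\gamma=c(1-\sigma)/4$. On the other hand, $Q_{k+1}\le\|v^{k+1}\|^2$ gives $1/\tilde h_{k+1}\le1/(c\varepsilon)+1/\tilde h_k$. This yields the same contradiction. $\square$

## 4 Sharpness of the thresholds and of the complexity bound

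In this section $n=3$, $K=\mathbb R^2_+$, $C$ is the canonical basis and $e=(1,1)^\top$. We first prescribe a run and then construct a problem that admits it.

Let $E_k$ denote the coordinate vectors of $\mathbb R^3$, indexed modulo 3. Take numbers $V_k\ge1$, $a_k>0$ and $b_k\in[0,\sigma a_k]$ for $k\ge1$, and put $v^k=V_kE_k$. Define $\beta_{k+1}>0$ by the first formula in (2.1) for Nhyb1 and by the second for Nhyb2. Put $d^k=v^k+\beta_kd^{k-1}$, with $\beta_1=b_0=0$ and $d^0=E_0$. We call these data *admissible* if

$$V_k^2-\beta_kb_{k-1}\le a_k\le\langle v^k,d^k\rangle\qquad(k\ge1).\tag{4.1}$$

All $d^k$ have nonnegative coordinates. Set $\lambda_k=a_k/\|d^k\|_1$.

**Lemma 4.1.** *Take admissible data, $N\in\mathbb N\cup\{\infty\}$ and numbers $\ell_k\in(0,1]$ such that $\sum_{k\ge1}\ell_k=\infty$ and $S:=\sum_{k\le N}\ell_k\lambda_k<\infty$. There is a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^2$ with $F_i(0)=S$ and $-\frac14\le F_i\le S+\frac14$, and a run from $x^1=0$ whose first $N$ iterations have these data.*

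*Suppose also that $V_k=\ell_k=1$, $a_k=1-\beta_kb_{k-1}$ and $\beta_k\le B$ for all $k$, where $B\ge1$. Then $\|JF\|$ and the Lipschitz constant of $JF$ are bounded by a constant $M(B,u)$.*

*Proof.* Since $\langle d^{k-1},E_{k-1}\rangle\ge1$, the vectors $d^{k-1},d^k,v^{k+1}$ form a basis. Define $G^k\in\mathbb R^3$ by

$$\langle G^k,d^{k-1}\rangle=b_{k-1},\quad\langle G^k,d^k\rangle=-a_k,\quad\langle G^k,v^{k+1}\rangle=\beta_{k+1}\big(V_k^2+u(a_k+b_k)\big).\tag{4.2}$$

By (4.1), $\langle G^k,v^k\rangle=-a_k-\beta_kb_{k-1}\le-V_k^2$. In particular $\|G^k\|\ge V_k\ge1$.

Put $\alpha_k=\ell_k/\|d^k\|_1$ and $x^{k+1}=x^k+\alpha_kd^k$. Let $\pi(x)$ be the sum of the coordinates of $x$, and let $\tau_k=\pi(x^k)$. Then $\tau_{k+1}-\tau_k=\ell_k$ and $\tau_k\to\infty$.

Fix a smooth $H:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ equal to 1 near the origin and supported in the unit ball. With $\ell_0=1$ and $r_k=\min\{\ell_{k-1},\ell_k\}/(4\|G^k\|)$, define

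$$F_i(x)=\sum_{k\le N}\ell_k\lambda_kH\Big(\frac{\pi(x)-\tau_k}{\ell_k}\Big)+\sum_{k\ge1}\chi\Big(\frac{x-x^k}{r_k}\Big)\langle G_i^k,x-x^k\rangle,$$

where $G_1^k=G^k$ and $G_2^k=-v^k$.

On any bounded set, all but finitely many terms of the first sum are constant. The balls with centres $x^k$ and radii $r_k$ form a locally finite family. Their images under $\pi$ are disjoint, because $\sqrt3/4<1/2$. Hence $F$ is smooth and has the stated bounds and value at $0$. Moreover,

$$\nabla F_i(x^k)=G_i^k\quad(k\ge1),\qquad F_i(x^k)-F_i(x^{k+1})=\alpha_ka_k\quad(k\le N).$$

We have $\psi(x^k,d)\ge-\langle v^k,d\rangle$ for all $d$, with equality at $d=v^k$. Therefore $v(x^k)=v^k$. From (4.1), (4.2) and $\langle v^{k+1},d^k\rangle\ge0$ we obtain

$$\psi(x^k,d^k)=-a_k,\qquad\psi(x^{k+1},d^k)=b_k.$$

So (1.1) holds for $k\le N$. The last equation in (4.2) gives $\beta_{k+1}^{MVPRP}\ge\beta_{k+1}$. Thus Step 3 selects $\beta_{k+1}$, and no reset occurs.

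Now assume the additional hypotheses. Then

$$d^k=\sum_{j=1}^k\Big(\prod_{i=j+1}^k\beta_i\Big)E_j.$$

Each $j\le k$ has a partner $j'\in\{j,j+1,j+2\}$ with $j'\le k$ and $j'\equiv k\pmod 3$. The coefficient with index $j$ is at most $B^2$ times the one with index $j'$. Hence $\|d^k\|_1\le3B^2\langle d^k,E_k\rangle$.

The $E_k$-coordinate of $G^k$ is $-1$, and its $E_{k+1}$-coordinate lies in $[0,B(1+2u)]$. By the first equation in (4.2), its remaining coordinate has modulus at most $1+3B^3(1+2u)$. So $\|G^k\|$ and $1/r_k$ are bounded in terms of $B$ and $u$. Finally, $\lambda_k\le1$, and at each point at most one term of each sum has nonzero derivatives. This bounds the first and second derivatives of $F$. $\square$

**Lemma 4.2.** *For each method there are admissible data with $V_k=1$, $a_k=1-\beta_kb_{k-1}$ and $\beta_k=\beta$ for $k\ge3$, such that:*

*(i) if $t_1\le T_1$, then $\beta_k\le1$ and $\lambda_k\le2(1/k+g)$ for all $k$;*

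*(ii) if $t_1>T_1$, then $\sum_k\lambda_k<\infty$.*

*Proof.* For Nhyb1 take $a_k=1$ and $b_k=0$. Then $\beta_k=\beta=t_1/T_1$ for $k\ge2$.

For Nhyb2, let $l\in[0,\sigma]$ and $q(l)=t_1/(1+t_2(1+l))$. Take $b_k=la_k$, $a_1=1$, and $a_k=1-lq(l)$ for $k\ge2$. These data are admissible if $lq(l)<1$, and they give

$$\beta_2=q(l),\qquad\beta=\frac{q(l)}{1-lq(l)}.$$

Note that $q(\sigma)=(1-g)/(1+\sigma)$. There are three cases.

- If $t_1\le T_1$, take $l=\sigma$. Then $\beta=(1-g)/(1+\sigma g)\in[1-2g,1]$.
- If $t_1>T_1$ and $\sigma q(\sigma)<1$, take $l=\sigma$. Then $\beta>1$.
- If $\sigma q(\sigma)\ge1$, the strictly increasing function $lq(l)$ equals 1 at some $l_0\in(0,\sigma]$. Taking $l$ slightly below $l_0$ gives $\beta>1$.

For both methods, $a_k\le1$ and $\|d^k\|_1\ge1+\beta+\dots+\beta^{k-2}$ for $k\ge2$. This proves (ii). For $\beta\le1$, the inequality $\beta^j\le1/(1+j(1-\beta))$ gives $\lambda_k\le\frac1{k-1}+1-\beta$ for $k\ge2$. Together with $\lambda_1=1$, this proves (i). $\square$

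**Theorem 4.1.** *Fix either method and any $t_1,t_2,u>0$ and $0<\rho<\sigma<1$.*

*(i) If $t_1\ge T_0$, some bounded $C^\infty$ map $F:\mathbb R^3\to\mathbb R^2$ admits an infinite run with $\|v^k\|\ge1$ for all $k$.*

*(ii) If $t_1>T_1$, this map can be chosen with a bounded and globally Lipschitz Jacobian.*

*Proof.* For (ii), apply Lemma 4.1 with $N=\infty$ and $\ell_k=1$ to the data of Lemma 4.2(ii).

For (i), it suffices to find admissible data with $\liminf_k\lambda_k=0$. We can then take $\ell_k=1$ along a subsequence on which $\lambda_k$ is summable, and $\ell_k=2^{-k}/(1+\lambda_k)$ elsewhere. If $t_1\ge T_1$, Lemma 4.2 provides such data.

The remaining case is Nhyb1 with $t_1\sigma\ge t_2(1+\sigma)$. Start with $V_k=a_k=1$ and $b_{k-1}=0$ for $k\le3$. For each even $k\ge4$ in turn, set $b_{k-1}=0$ and $a_k=\langle v^k,d^k\rangle$, with $V_k$ still to be chosen. The number $\beta_k$ is a fixed positive multiple of $V_k^2$, and $\langle E_k,d^{k-1}\rangle>0$. Hence

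$$r:=\frac{a_k}{V_k^2}=1+\frac{\beta_k\langle E_k,d^{k-1}\rangle}{V_k}\to\infty\qquad\text{as }V_k\to\infty.$$

Next set $V_{k+1}=1$, $b_k=la_k$ and

$$a_{k+1}=1-\beta_{k+1}b_k=1-\frac{t_1lr}{1+t_2(1+l)r}.$$

This expression equals 1 at $l=0$. At $l=\sigma$, its limit as $r\to\infty$ is nonpositive. By continuity, we can choose $V_k\ge1$ large and then $l\in[0,\sigma]$ so that $a_{k+1}=1/k$. The resulting data satisfy (4.1), and $\lambda_{k+1}\le1/k$ for all even $k\ge4$. $\square$

**Theorem 4.2.** *Fix either method with $t_1\le T_1$. Let $0<\nu\le1$ and $L,\Delta,\varepsilon>0$, and put $X=\Delta L^{1/\nu}\varepsilon^{-1-1/\nu}$. There is $c_0>0$, depending only on $u$ and $\nu$, with the following property. For every positive integer $N$ with*

$$1+\log N+gN\le c_0X,$$

*there is a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^2$ satisfying*

$$\|JF(x)-JF(x')\|\le L\|x-x'\|^\nu\ \text{ on }\mathbb R^3,\qquad F_i(x^1)-\inf F_i\le\Delta\quad(i=1,2),$$

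*that admits a run with $\|v^k\|=\varepsilon$ for $k=1,\dots,N$.*

*Proof.* Apply Lemma 4.1 with $\ell_k=1$ to the data of Lemma 4.2(i). Call the resulting map $\tilde F$, and let $M=M(1,u)$. Then

$$\tilde F_i(0)-\inf\tilde F_i\le\tfrac14+2\sum_{k\le N}(1/k+g)\le3(1+\log N+gN).$$

Put $r=(2M\varepsilon/L)^{1/\nu}$ and $F(x)=\varepsilon r\tilde F(x/r)$. The points $rx^k$, directions $\varepsilon d^k$ and steps $r\alpha_k/\varepsilon$ form a run for $F$ with the same $\beta_k$. Its steepest descent directions have norm $\varepsilon$. Also,

$$\|JF(x)-JF(x')\|\le2M\varepsilon\min\{1,\|x-x'\|/r\}\le L\|x-x'\|^\nu.$$

The bound on $F_i(x^1)-\inf F_i$ holds with $c_0=1/(3(2M)^{1/\nu})$. $\square$

**Remark 4.1.** Let $N$ be the largest number of initial iterates with $\|v^k\|\ge\varepsilon$, over all problems with Hölder constant at most $L$ and gap $f_1-\inf_{\mathcal L}f$ at most $\Delta$, and over all strong Wolfe steps. For large $X$, Theorems 3.3 and 4.2 give

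$$\log N+(1-t_1/T_1)N=\Theta(X),$$

with constants independent of $t_1\in(0,T_1]$. Hence $N=\Theta(X)$ for fixed $t_1<T_1$, and $N=\exp\Theta(X)$ for $t_1=T_1$.

## 5 Conclusions

We have found the exact parameter ranges in which Nhyb1 and Nhyb2 converge globally on three classes of nonconvex vector problems, none of which requires a Lipschitz Jacobian or a finitely generated cone. For the values $t_2=6.6$ and $\sigma=0.1$ used in [17], convergence holds on every $C^1$ problem with one scalarization bounded below when $t_1<7.6$ for Nhyb1 and $t_1<6.6+1/1.1$ for Nhyb2. The theorems of [17] require $t_1<\sqrt6/3$. For Hölder Jacobians, the worst-case complexity changes from polynomial to exponential at $t_1=T_1$.

The negative results concern the worst admissible Wolfe steps, and a particular line search routine may behave better. We do not claim $\|v(x^k)\|\to0$ outside the situations of Theorem 3.1(iii).
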